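\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sw}{\mathcal{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of the Hybrid Minimum Principle for Impulsive Systems with Transversal Switchings on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the Hybrid Minimum Principle of Taringoo and Caines, with time varying switching manifolds, time varying jumps and measurable controls. The problem is of Mayer type, with a free terminal state and a given finite sequence of transversal autonomous switchings. The optimal trajectory is assumed to have no incidental contact with a switching manifold, which is automatic for a single switching on a single closed hypersurface. The proof uses one variation of one arc, the differentiability of flows, and the implicit function theorem for one scalar equation.
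\end{abstract}

\noindent\textbf{Key words.} Hybrid Minimum Principle, impulsive systems, change of time.

\section{Introduction}

The Hybrid Minimum Principle (HMP) for impulsive systems on a Riemannian manifold is stated by Taringoo and Caines in \cite{TC1} and extended in the companion paper \cite{TC2}. The central result of \cite{TC2} is its Theorem 3.1, in which both the switching manifold and the jump depend on time. We prove it, together with the variants given in \cite{TC2}, from a single lemma. The cases treated are:
\begin{enumerate}
\item time varying switching manifolds and jumps \cite[Theorems 2.1 and 3.1]{TC2};
\item multiple switchings \cite[Theorem 5.3]{TC2}, here also with time varying data;
\item interior optimal switching states \cite[Theorems 1.1 and 4.2]{TC2}.
\end{enumerate}
As in those papers, the terminal state is free, the sequence of discrete states is given, and switchings are transversal. We do not use their controllability hypothesis, and the optimal control need not have one-sided limits at the switching times.

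Three qualifications are made explicit here. The optimal trajectory must have no incidental contact with a switching manifold (hypothesis \textbf{\textit{R}} below). The adjoint is asserted to be nonzero only when the terminal cost has nonzero differential at the final state. In item 3, the value function must be extended off the switching manifold either in the natural way or with nonzero differential. Remarks \ref{r:sharp} and \ref{r:v} show that none of the three can simply be dropped.

General hybrid principles are due to Sussmann \cite{Su} and to Garavello and Piccoli \cite{GP}. For the present class of problems, the simplest proofs we know are of two kinds. The first \cite{SC,TC1,PC} applies a needle variation at a Lebesgue time, differentiates the perturbed switching time, and carries the variation through the jump. A compact form of the last step is given by Clark and Oprea \cite{CO}. This route uses values of the optimal control on both sides of each switching, and it has to redefine the control according as the perturbed trajectory arrives early or late.

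The second kind, due to Dmitruk and Kaganovich \cite{DK}, reduces the problem to the Pontryagin principle with endpoint constraints. The work then lies in that principle, whose elementary proofs use packets of needles with either a covering theorem or a multiplier rule and a compactness argument, see \cite{DO}. Moreover, Bayen, Bouali and Bourdin \cite{BBB} show that when switchings are forced by the state the reduction does not always apply as it stands, and they prove a further version of the Pontryagin principle to repair it.

In the proof below a constant control is inserted into an arc for a short time. The whole arc is then slightly retimed, at a rate proportional to a fixed \emph{positive} weight, so that it again ends on the switching manifold. One linear equation, (\ref{e:mu}), does three jobs: it fixes the multiplier before any variation is chosen, it makes the retiming cost nothing to first order, and it forces equality in the minimum condition. No Lebesgue times, cones of variations, derivatives of switching times or early and late cases occur, and no form of the Pontryagin principle is quoted.

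Several ingredients are borrowed. Treating time as a state, varying its speed and inserting intervals of constant control is the $v$-change of time of Dubovitskii and Milyutin \cite{DM}. That insertion gives a smooth endpoint map for measurable controls is pointed out in \cite[Remark 4]{DO}, and time is rescaled arc by arc in \cite{DK}. Backward induction with a cost to go is the idea of dynamic programming, and \cite{PC} also proceeds backwards through the arcs. The two jump conditions are written as one identity for $p\,dx-H\,dt$ in \cite{CO}. What we have not found elsewhere is the use of the positive weight and the resulting reduction of the HMP to Lemma \ref{l:arc}.

Section 2 defines the problem, Section 3 covers items 1 and 2, and Section 4 covers item 3. The proofs are in Appendices A and B.

\section{Hybrid Systems}

In this section we set out the Mayer hybrid optimal control problem (MHOCP). Let $\M$ be a smooth Riemannian manifold and let $U\subset\R^m$ be compact. Fix times $t_0<t_f$, a state $x_0\in\M$, a terminal cost $h\in C^1(\M)$ and discrete states $q_0,\dots,q_L$. Each controlled vector field $f_{q_i}(x,u)$ is continuous on $\M\times U$ together with its derivative in $x$.

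The transition from $q_{i-1}$ to $q_i$ takes place on a smooth embedded hypersurface $\Sw_i\subset\M\times\R$, boundary points excluded, and has a smooth jump map $\zeta_i:\M\times\R\to\M$. With $z=(x,t)$, put
\[
F_i(z,u)=(f_{q_i}(x,u),1),\qquad Z_i(z)=(\zeta_i(x,t),t),\qquad \Sw_{L+1}=\M\times\{t_f\}.
\]
Thus the final time is treated as one more switching manifold. A hypersurface is written locally as $\{n=0\}$ with $dn\neq0$. We denote by $\Sigma_i\subset\M\times\R$ the union of all the switching manifolds which force a transition out of $q_i$.

\begin{definition}
An \emph{arc} in $q_i$ is an absolutely continuous curve $z(t)=(x(t),t)$, $t\in[a,b]$, $a<b$, such that $\dot z=F_i(z,u(t))$ a.e.\ for some measurable $u:[a,b]\to U$. It is \emph{transversal} to $\{n=0\}$ at the end $c\in\{a,b\}$ if $n(z(c))=0$ and, for some $\kappa>0$,
\begin{equation}\label{e:trans}
|n(z(t))|\geq\kappa|t-c|\quad\mbox{for all } t\in[a,b] \mbox{ near } c.
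\end{equation}
It is \emph{admissible} if it avoids $\Sigma_i$ for $a<t<b$ and ends transversally on $\Sw_{i+1}$.
\end{definition}

If $u$ has a one-sided limit or one-sided Lebesgue value $u_c$ at $c$, then (\ref{e:trans}) says that $F_i(z(c),u_c)$ is not tangent to the hypersurface. This is the condition imposed on every switching in \cite[Definition 2.2]{TC1}.

\begin{definition}
A \emph{trajectory} is a sequence of admissible arcs in $q_0,\dots,q_L$. The first starts at $(x_0,t_0)$, and the arc in $q_i$ starts at the image under $Z_i$ of the final point of the preceding arc. The MHOCP is to minimize $h(x(t_f))$ over all trajectories.
\end{definition}

Let $z^o=(x^o,t)$ be an optimal trajectory with control $u^o$ and switching times $t_1<\dots<t_L$, and put $t_{L+1}=t_f$. Values just before and just after a jump carry the arguments $t_i^-$ and $t_i$. We exclude incidental contacts by the following hypothesis.

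\medskip
\noindent\textbf{\textit{R}}: For each $i$, the optimal arc in $q_i$ has these properties.
\begin{enumerate}
\item[(a)] It avoids the closure $\overline{\Sigma}_i$ for $t_i<t<t_{i+1}$.
\item[(b)] Near its final point, $\Sigma_i$ is contained in $\Sw_{i+1}$.
\item[(c)] If its initial point is in $\overline{\Sigma}_i$, then $i\geq1$ and the arc is transversal there to a hypersurface which contains $\Sigma_i$ locally and contains $Z_i(z)$ for all $z\in\Sw_i$ near $z^o(t_i^-)$.
\end{enumerate}

For one switching on one closed hypersurface $\Sw$ we have $\Sigma_0=\Sw$ and $\Sigma_1=\emptyset$. Then \textbf{\textit{R}} only says that $(x_0,t_0)\notin\Sw$, which is hypothesis \textbf{\textit{A1}} of \cite{TC1}. For several switchings, \textbf{\textit{R}} takes the place of the assumption in \cite[Lemma 5.1]{TC2} that perturbed trajectories meet only the prescribed manifolds. Part (c) allows a trajectory to cross a two-way interface or to bounce off a wall.

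\section{Time Varying Switching Manifolds, Impulsive Jumps and Multiple Switchings}

In this section we state the HMP. Let $H_q(x,p,u)=\langle p,f_q(x,u)\rangle$, and let $\overrightarrow{H}_q$ be its Hamiltonian vector field on $T^*\M$ for fixed $u$. At the switching point $z^o(t_i^-)$, let $dN^i=dN^i_x\oplus dN^i_t$ be the covector dual, in the product metric, to a nonzero normal vector of $\Sw_i$. We scale the defining function $n_i$ of $\Sw_i$ so that $dn_i=dN^i$ at this point. The metric has no other role. At the same point, $T^*\zeta_i$ is the pullback by $\zeta_i(\cdot,t_i)$, and $D_t^*\zeta_i(p)=\langle p,\partial\zeta_i/\partial t\rangle$.

\begin{theorem}\label{t:main}
Let $(x^o,u^o)$ be optimal for the MHOCP of Section 2 and satisfy \textbf{\textit{R}}. There are an adjoint trajectory $\lambda^o=(x^o,p^o)$ in $T^*\M$, absolutely continuous on each arc, and real constants $\Hc_0,\dots,\Hc_L$, $\mu_1,\dots,\mu_L$ with the following properties. On the arc in $q_i$,
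\begin{equation}\label{e:ham}
\dot\lambda^o(t)=\overrightarrow{H}_{q_i}(\lambda^o(t),u^o(t))\quad\mbox{a.e.},
\end{equation}
\begin{equation}\label{e:min}
H_{q_i}(x^o(t),p^o(t),u^o(t))=\min_{u\in U}H_{q_i}(x^o(t),p^o(t),u)=\Hc_i,
\end{equation}
where the first equality in (\ref{e:min}) holds a.e.\ and the second holds on the whole closed arc. At the final time,
\begin{equation}\label{e:term}
p^o(t_f)=dh(x^o(t_f)),
\end{equation}
so $p^o$ is nontrivial whenever $dh(x^o(t_f))\neq0$. At the switching times $t_i$, $i=1,\dots,L$,
\begin{align}
p^o(t_i^-)&=T^*\zeta_i(p^o(t_i))+\mu_i\,dN^i_x,\label{e:pjump}\\
\Hc_{i-1}&=\Hc_i-D_t^*\zeta_i(p^o(t_i))-\mu_i\Big\langle dN^i_t,\frac{\partial}{\partial t}\Big\rangle.\label{e:Hjump}
\end{align}
\end{theorem}

\begin{proof}
See Appendix \ref{a:main}.
\end{proof}

\begin{remark}
Suppose $u^o$ has one-sided limits or Lebesgue values at $t_i$, as the notation of \cite{TC2} presupposes. Passing to the limit in (\ref{e:min}) gives
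\[
\Hc_{i-1}=H_{q_{i-1}}(x^o(t_i^-),p^o(t_i^-),u^o(t_i^-)),\qquad
\Hc_i=H_{q_i}(x^o(t_i),p^o(t_i),u^o(t_i)).
\]
Also, since $U$ is compact, $u^o$ may be changed on a null set so that (\ref{e:min}) holds at every time. For $L=1$ these are the conclusions of \cite[Theorem 3.1]{TC2}, and of \cite[Theorem 2.1]{TC2} if the jump is time invariant. If all the manifolds and jumps are time invariant, the last two terms of (\ref{e:Hjump}) vanish and we obtain the conclusions of \cite[Theorem 5.3]{TC2}.

Near the ends of each arc, the comparison controls used in the proof are affine reparametrizations of $u^o$. The theorem therefore remains true if all competing controls are required to have one-sided limits, or Lebesgue values, at their switching times.
\end{remark}

\begin{remark}\label{r:sharp}
An incidental contact acts as a state constraint and can invalidate the conclusion. Take
\begin{equation}\label{e:ex}
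\M=\R,\quad U=[-2,2],\quad f_{q_0}=f_{q_1}=u,\quad [t_0,t_f]=[0,2],\quad x_0=0,\quad h=(x-4)^2,
\end{equation}
with $\Sw_1=\{t=1\}$ and no jump. If $\Sigma_1=\{x=3\}$, then $u^o=3/2$ is optimal and violates \textbf{\textit{R}}. Equations (\ref{e:ham}), (\ref{e:term}) and (\ref{e:pjump}) give $p^o=-2$, so (\ref{e:min}) fails. It fails in the same way if $\Sigma_1=\emptyset$ but the switching is allowed at the boundary point of $\Sw_1=\{t=1,\ x\leq1\}$: take $u^o=1$ and then $u^o=2$. Finally, if $h$ is replaced by a constant, then $u^o=0$ is optimal and (\ref{e:min}) forces $p^o=0$.
\end{remark}

\section{Interior Optimal Switching States}

In this section $L=1$. We write $\Sw,\zeta,Z,t_s$ for $\Sw_1,\zeta_1,Z_1,t_1$, and $z_s=z^o(t_s^-)$. For $z\in\Sw$, the value $v(z)$ is the infimum of the cost over the trajectories which switch at $z$, with $\inf\emptyset=+\infty$.

This function is defined only on $\Sw$ in \cite[(4.1)]{TC1}, but it is differentiated in all directions in \cite{TC2}, so an extension must be chosen. The \emph{natural extension} assigns to $z\notin\Sw$ the infimum of $h(x(t_f))$ over all arcs in $q_0$ from $(x_0,t_0)$ to $z$, followed by arcs in $q_1$ from $Z(z)$ to time $t_f$, with the switching manifolds ignored. We use hypothesis \textbf{\textit{A4}} of \cite{TC2} in the following form, in which finiteness expresses that $z_s$ is an interior attainable point.

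\medskip
\noindent\textbf{\textit{A4}}: The extended function $v$ is finite near $z_s$ and has a differential $\hat dv=dv\oplus(\partial v/\partial t)\,dt$ at $z_s$.

\begin{theorem}\label{t:value}
Assume the hypotheses of Theorem \ref{t:main} with $L=1$, and assume \textbf{\textit{A4}}. Suppose that the extension of $v$ is the natural one, or that $\hat dv(z_s)\neq0$. Then the adjoint of Theorem \ref{t:main} satisfies, for some $\mu\in\R$,
\begin{align}
p^o(t_s^-)&=T^*\zeta(p^o(t_s))+\mu\,dv(z_s),\\
\Hc_0&=\Hc_1-D_t^*\zeta(p^o(t_s))-\mu\,\frac{\partial v}{\partial t}(z_s).\label{e:vH}
\end{align}
For the natural extension one may take $\mu=-1$. If $\Sw$ and $\zeta$ are time invariant, then $\Hc_0=\Hc_1$.
\end{theorem}

\begin{proof}
See Appendix \ref{a:value}.
\end{proof}

\begin{remark}\label{r:v}
An arbitrary extension will not do. In (\ref{e:ex}) take $\Sw=\{t=1\}$, $\Sigma_1=\emptyset$ and $\zeta=0$, with $u^o=0$ and then $u^o=2$. Here $\Hc_0=0$, $\Hc_1=-8$, and $v=4$ on $\Sw$ near $z_s$. Equation (\ref{e:vH}) fails for the constant extension. It holds with $\mu=-1$ for the natural extension $v=4t^2$.
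\end{remark}

\appendix

\section{Proof of Theorem \ref{t:main}}\label{a:main}

We use the following standard fact, see e.g.\ \cite[Chapter 2]{BP}. Let $G(s,z,\alpha)$ be measurable in $s$ and $C^1$ in $(z,\alpha)$, with $G$ and these derivatives bounded on compact sets. Suppose that $z'=G(s,z,\alpha)$, $z(a)=y$, has a solution on $[a,b]$ for one value of $(y,\alpha)$. Then it has one for all nearby values, depending continuously on $(y,\alpha)$ in the uniform norm. Moreover $z(b)$ is $C^1$ in $(y,\alpha)$, and its derivatives are given by the linearized equation. On a manifold this is applied in finitely many successive charts.

Fix $i$, and write $F,\Sigma,[a,b]$ for $F_i,\Sigma_i,[t_i,t_{i+1}]$. Let $z^o:[a,b]\to\M\times\R$ be the optimal arc in $q_i$, and let $\Sw_{i+1}=\{n=0\}$ near $z^o(b)$. An \emph{adjoint solution} is a covector field $R$ along this arc which in coordinates satisfies
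\[
\dot R=-R\,\partial_zF(z^o,u^o).
\]
Equivalently, $R(s)$ is the pullback of $R(b)$ by the flow of $F(\cdot,u^o)$ from $s$ to $b$. Hence the notion is independent of coordinates, and $R$ is a linear function of $R(b)$.

\begin{lemma}\label{l:arc}
Let $\varphi$ be $C^1$ near $z^o(b)$. Suppose that $\varphi(z)\geq\varphi(z^o(b))$ whenever $z$ is near $z^o(b)$ and is the final point of an admissible arc starting at $z^o(a)$. Then, for some $\mu\in\R$, the adjoint solution with $P(b)=d\varphi+\mu\,dn$ has the following properties.
\begin{enumerate}
\item[(i)] $\langle P(s),F(z^o(s),u)\rangle\geq0$ for all $s\in[a,b]$ and $u\in U$, with equality at $u=u^o(s)$ for a.e.\ $s$.
\item[(ii)] From each $y$ near $z^o(a)$ there is an arc to a point $e(y)\in\Sw_{i+1}$, where $e$ is $C^1$, $e(z^o(a))=z^o(b)$, and $d(\varphi\circ e)=P(a)$ at $z^o(a)$. For $i\geq1$, this arc is admissible if $y=Z_i(z)$ with $z\in\Sw_i$ near $z^o(t_i^-)$.
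\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: the multiplier.} Let $Q$ be the adjoint solution with $Q(b)=dn$. Since $\dot z^o$ is bounded and $Q(s)-dn(z^o(s))\to0$ as $s\to b$,
\[
\int_\sigma^b\langle Q,\dot z^o\rangle\,ds=-n(z^o(\sigma))+o(b-\sigma).
\]
By (\ref{e:trans}) we can fix $\sigma<b$ for which this is nonzero. Then for at least one of the two positive weights $w=1$ and $w=1+\mathbf{1}_{[\sigma,b]}$, the linear functional
\[
I(R)=\int_a^b w\,\langle R,\dot z^o\rangle\,ds
\]
has $I(Q)\neq0$. Fix this $w$. As $I(P)$ is affine in $\mu$ with slope $I(Q)$, we can choose $\mu$ so that
\begin{equation}\label{e:mu}
I(P)=0.
\end{equation}

\emph{Step 2: the variation.} Fix $\tau\in(a,b)$ and $u_1\in U$. Starting from $y$, follow
\begin{equation}\label{e:var}
z'(s)=(1+\alpha w(s))\,F(z(s),u^o(s))
\end{equation}
for $a\leq s\leq\tau$. Then follow $F(\cdot,u_1)$ for a time $\epsilon$, and then resume (\ref{e:var}) for $\tau\leq s\leq b$. The final point $E(y,\epsilon,\alpha)$ is a composition of three flows, so it is $C^1$ on a full neighbourhood of $(z^o(a),0,0)$. For $\epsilon\geq0$ and small $\alpha$, the time coordinate $t$ is strictly increasing and piecewise affine along this curve. Using $t$ as the parameter removes the factor $1+\alpha w$, so the curve is an arc in $q_i$.

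At $(z^o(a),0,0)$ the linearization of (\ref{e:var}) is $\delta z'=\partial_zF\,\delta z+w\,\dot z^o\,\delta\alpha$. Hence $\langle R,\delta z\rangle'=w\langle R,\dot z^o\rangle\,\delta\alpha$ for every adjoint solution $R$. The inserted piece adds $F(z^o(\tau),u_1)\,\delta\epsilon$ to $\delta z$ at $\tau$. Therefore
\begin{equation}\label{e:dual}
\langle R(b),\delta E\rangle=\langle R(a),\delta y\rangle+\langle R(\tau),F(z^o(\tau),u_1)\rangle\,\delta\epsilon+I(R)\,\delta\alpha .
\end{equation}

Taking $R=Q$ gives $\partial_\alpha(n\circ E)=I(Q)\neq0$. By the implicit function theorem there is a $C^1$ function $\alpha(y,\epsilon)$, vanishing at $(z^o(a),0)$, such that
\[
e(y,\epsilon):=E(y,\epsilon,\alpha(y,\epsilon))\in\Sw_{i+1}.
\]
Now $\varphi\circ e=(\varphi+\mu n)\circ e$. Taking $R=P$ in (\ref{e:dual}) and using (\ref{e:mu}), we obtain at $(z^o(a),0)$
\begin{equation}\label{e:key}
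\delta(\varphi\circ e)=\langle P(a),\delta y\rangle+\langle P(\tau),F(z^o(\tau),u_1)\rangle\,\delta\epsilon .
\end{equation}

\emph{Step 3: admissibility.} Let $y=z^o(a)$, or let $y=Z_i(z)$ with $z\in\Sw_i$ near $z^o(t_i^-)$. Let $\epsilon\geq0$ and $\alpha=\alpha(y,\epsilon)$. As $(y,\epsilon)\to(z^o(a),0)$, the varied curve $z(s)$ tends uniformly to $z^o(s)$, and the inserted piece shrinks to $z^o(\tau)$. By (\ref{e:var}), the derivative of $n(z(s))$ then tends uniformly to that of $n(z^o(s))$ on a fixed small interval ending at $b$. Both functions vanish at $b$, so by (\ref{e:trans}) we eventually have
\[
|n(z(s))|\geq\tfrac12\kappa\,(b-s)
\]
on that interval. Thus the varied arc ends transversally and, by \textbf{\textit{R}}(b), does not meet $\Sigma$ on that interval before its end.

If $z^o(a)\in\overline\Sigma$, the same argument applies at $a$ to the hypersurface of \textbf{\textit{R}}(c), which contains $y$. The remaining compact part of $z^o$ misses $\overline\Sigma$ by \textbf{\textit{R}}(a), and so do all uniformly close curves. Hence the varied arc is admissible for $(y,\epsilon)$ close to $(z^o(a),0)$.

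\emph{Step 4: conclusion.} Property (ii) follows from (\ref{e:key}) and Step 3 with $e(y)=e(y,0)$. By Step 3 and the hypothesis, $\varphi(e(z^o(a),\epsilon))\geq\varphi(z^o(b))$ for small $\epsilon\geq0$. So (\ref{e:key}) gives
\[
\langle P(\tau),F(z^o(\tau),u_1)\rangle\geq0 .
\]
Since $P$ was chosen before $\tau$ and $u_1$, this holds for all of them, and by continuity also for $\tau=a,b$. In particular $\langle P,\dot z^o\rangle\geq0$ a.e. By (\ref{e:mu}) its integral against the positive weight $w$ is zero, so it vanishes a.e. This proves (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
For $i=L,\dots,0$ we construct a $C^1$ function $\varphi_i$ near $z^o(t_{i+1}^-)$ which equals the optimal cost at that point and has the following property. Every nearby $z\in\Sw_{i+1}$ has a continuation of cost $\varphi_i(z)$, made of the prescribed jumps and of admissible arcs in $q_{i+1},\dots,q_L$. For $i=L$ the continuation is empty and $\varphi_L(x,t)=h(x)$.

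Given $\varphi_i$, the hypothesis of Lemma \ref{l:arc} holds. Otherwise the optimal arcs before $t_i$, the offending arc and its continuation would form a trajectory of less than optimal cost. Let $\mu_{i+1},P_i,e_i$ be given by the lemma. For $i\geq1$, part (ii) shows that
\[
\varphi_{i-1}=\varphi_i\circ e_i\circ Z_i
\]
has the required property, and that $d\varphi_{i-1}=T^*Z_i(P_i(t_i))$ at $z^o(t_i^-)$. This completes the induction. With $n_{L+1}=t-t_f$, the final values of the $P_i$ are
\begin{equation}\label{e:jump}
P_L(t_f)=dh+\mu_{L+1}\,dt,\qquad P_{i-1}(t_i)=T^*Z_i(P_i(t_i))+\mu_i\,dn_i .
\end{equation}

Write $P_i=p^o-\Hc_i\,dt$. Since $F_i=(f_{q_i},1)$ does not depend on $t$, the adjoint equation says that $\Hc_i$ is constant and that $\dot p^o=-\partial H_{q_i}/\partial x$. With the state equation this is (\ref{e:ham}). Since $\langle P_i,F_i\rangle=H_{q_i}-\Hc_i$, part (i) of the lemma is (\ref{e:min}). The first identity in (\ref{e:jump}) gives (\ref{e:term}). Finally,
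\[
T^*Z_i(p-\Hc\,dt)=T^*\zeta_i(p)+\big(D_t^*\zeta_i(p)-\Hc\big)\,dt,
\]
so the space and time components of the second identity are (\ref{e:pjump}) and (\ref{e:Hjump}).
\end{proof}

\section{Proof of Theorem \ref{t:value}}\label{a:value}

\begin{proof}
By (\ref{e:pjump}) and (\ref{e:Hjump}), it is enough to find $\mu$ with $\mu_1\,dn_1=\mu\,\hat dv$ at $z_s$. The restriction of $v$ to $\Sw$ has a minimum at $z_s$, so $\hat dv=c\,dn_1$ there for some $c\in\R$. If $c\neq0$, take $\mu=\mu_1/c$.

Now let the extension be the natural one, with $c$ arbitrary. Since $v$ is finite near $z_s$, every nearby $z$ is the final point of an arc in $q_0$ from $(x_0,t_0)$, which can be taken admissible if $z\in\Sw$. Continue it from $Z(z)$ by the arc of Lemma \ref{l:arc}(ii). This shows that $v\leq\varphi_0$ near $z_s$, with equality at $z_s$. Hence $d\varphi_0=\hat dv=c\,dn_1$ at $z_s$.

In the notation of Step 1 for the first arc, it follows that $P_0=(c+\mu_1)Q$. Since $I(P_0)=0$ and $I(Q)\neq0$, we get $\mu_1=-c$, and so $\mu=-1$ works. The assertion for time invariant data is immediate from (\ref{e:Hjump}).
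\end{proof}

\end{document}
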